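\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Quantum Discrete Simulation Optimization\\ with Unequal Variances and Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum computer can select an $\epsilon$-optimal solution among $N$ simulated alternatives with $O(\sqrt N/\epsilon)$ queries when the outputs are bounded. This bound makes no use of unequal variances or of common random numbers. We determine the query complexity for every covariance structure. At constant confidence, when solutions can be simulated in pairs, it is $\Theta(\sqrt N+\Gamma/\epsilon)$, with universal constants and no logarithmic factor. Here $\Gamma$ is the largest root-mean-square range that the noise can have, given bounds on the variances of its pairwise differences. Neither the outputs nor the means need be bounded. For the usual one-solution oracle with variance bounds $\sigma_x^2$, the complexity is $\Theta(\sqrt N+(\sum_x\sigma_x^2)^{1/2}/\epsilon)$. For noise that is Lipschitz in a scalar decision, it is $\Theta(\sqrt N+1/\epsilon)$. Classical procedures need $\Omega(N+\Gamma^2/\epsilon^2)$ paired runs, so the speedup is at least quadratic for every covariance structure.
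\end{abstract}

\section{Introduction}

Quantum computers accelerate both basic operations of simulation optimization. The mean of an output with standard deviation $\sigma$ can be estimated to accuracy $\epsilon$ in $O(1+\sigma/\epsilon)$ runs \citep{KO23}, and the largest of $N$ numbers can be found in $O(\sqrt N)$ evaluations \citep{DH96}. \citet{HHZ26} combined the two speedups for ranking and selection (R\&S) with outputs in $[0,1]$. By their Theorem~1 and its proof, their algorithm SOGAS returns an $\epsilon$-optimal solution with probability $1-\delta$ after $O(\sqrt N\epsilon^{-1}\operatorname{polylog}(N/(\epsilon\delta)))$ queries. \citet{Bae26} has since obtained $O((\sqrt N L+L^2)/\epsilon)$, where $L=\log(1/\delta)$, and has shown that $\sqrt N/\epsilon$ is the worst-case order at constant confidence.

These bounds multiply the cost of a search by the cost of the hardest estimate. Classical procedures are more economical. They spend less on solutions with small variance, and they run similar solutions on common random numbers so that most of the noise cancels. \citet{HHZ26} name correlated sampling noise as a direction for further work. We therefore ask how many quantum queries selection requires under a given covariance structure.

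A simple case suggests what to expect. Let the solutions lie in $[0,1]$, and let the noise in a comparison be proportional to the distance between the two solutions. Comparing neighbors is then nearly noiseless, and only a few long comparisons are expensive. One may hope that the costs $\sqrt N$ and $1/\epsilon$ add instead of multiplying. A general result of this kind faces three difficulties.
\begin{itemize}
\item \textbf{Accumulated error.} Distant solutions are compared through chains of intermediate ones. Estimating each link separately accumulates error along the chain and over the $N$ solutions.
\item \textbf{Choice of comparisons.} Effort must be divided among all pairs in a way that is optimal for an arbitrary covariance structure.
\item \textbf{From testing to selection.} Bisection loses a logarithmic factor, because half of the solutions can be as hard to search as all of them. There is also no known interval of means to bisect.
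\end{itemize}

\subsection{Main Contributions}
\begin{itemize}
\item We give an algorithm that uses $O(\sqrt N+\Gamma/\epsilon)$ queries at constant confidence, where the \emph{noise range} $\Gamma$ is defined in \eqref{eq:gamma} (Theorem~\ref{thm:upper}). A query simulates two solutions, and the oracle of \citet{HHZ26} is a special case. For outputs in $[0,1]$ one can take $\Gamma\le\sqrt N$, which recovers their theorem and the bound of \citet{Bae26} for every $\delta$. In the examples of Table~\ref{tab}, $\Gamma$ is smaller by a factor of up to $\sqrt N$.
\item We prove a matching lower bound for every covariance structure and every $\epsilon$, and a classical lower bound equal to its square (Theorem~\ref{thm:lower}). For small $\epsilon$, the quantum lower bound holds even if one query returns the outputs of all $N$ solutions.
\item We show that every set of solutions has a random subset with half the noise range that contains each solution with probability at least a universal constant (Lemma~\ref{lem:local}). This is what removes the logarithmic factors.
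\item For bounded outputs, the term $\Gamma/\epsilon$ is attained without knowledge of the covariance, at an extra cost proportional to $\epsilon^{-1/2}$ (Corollary~\ref{cor:unknown}). This gives a variance-adaptive bound under exactly the assumptions of \citet{HHZ26}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noise & Search $\times$ hardest estimate & This paper (tight)\\
\midrule
Independent, variances $\sigma_x^2$ & $\sqrt N(1+\max_x\sigma_x/\epsilon)$ & $\sqrt N+(\sum_x\sigma_x^2)^{1/2}/\epsilon$\\
Lipschitz, grid of dimension $1$ & $\sqrt N/\epsilon$ & $\sqrt N+1/\epsilon$\\
Lipschitz, grid of dimension $2$ & $\sqrt N/\epsilon$ & $\sqrt N+\sqrt{\log N}/\epsilon$\\
Lipschitz, grid of dimension $q\ge3$ & $\sqrt N/\epsilon$ & $\sqrt N+N^{1/2-1/q}/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Order of the query complexity at constant confidence, for $\epsilon\le1$ and fixed $q$.}
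\label{tab}
\end{table}

Our results concern queries only. The universal constant in the upper bound is extremely large, and we do not bound the number of gates between queries. We do not claim that the dependence on $\delta$ is optimal.

\subsection{Related Literature}

Unequal variances and common random numbers are standard themes of R\&S \citep{Rinott78,NM95,KN01,FHCX07}, and \citet{SBV23} study covariance-adaptive best-arm identification. Our allocation of effort to pairs is a minimax experimental design of the kind used for linear bandits \citep{SLM14}. Quantities like $\Gamma$ appear in the study of processes under increment conditions \citep{Talagrand90,Bednorz06}.

The closest quantum results are those of \citet{HHZ26} and \citet{Bae26}. The latter builds on search with bounded-error inputs \citep{HMW03}, and \citet{JW26} remove a similar logarithm from ground-energy estimation. \citet{HH26} study convergence rates in quantum R\&S. \citet{WYLC21} give a bound in terms of the gaps between the means, up to polylogarithmic factors. It is complementary to ours, which is worst case over the means and adapts to the noise. For independent solutions, variable-time search \citep{Amb10} already leads to a root sum of squares if logarithmic factors are ignored. Multivariate mean estimation \citep{CHJ22} uses the covariance, but each of its samples consists of all $N$ outputs. We know of no earlier quantum selection algorithm that is optimal for correlated noise.

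Several of our tools are borrowed. Lemma~\ref{lem:reflect} is the algorithmic direction of the adversary bound \citep{Rei11,LMRSS11}, in its form for unitary oracles \citep{Bel15}, which \citet{Bel19} applied to sampling oracles. The use of electrical flows follows \citet{Bel13}, and edges of unequal cost appear in \citet{Jef22}. The vector obtained by multiplying the sample state by the output is central to \citet{KO23}. Our recursion adapts the randomized reduction from optimization to decision of \citet{Chan99}. The proof of Lemma~\ref{lem:local} uses an integration by parts due to \citet{Mermin67}. The lower bounds use the methods of \citet{BBBV97} and \citet{Amb02}.

Section~\ref{sec:prelim} collects the quantum tools. Section~\ref{sec:model} describes the model and the algorithm, and Section~\ref{sec:analysis} states the guarantees. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

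\section{Preliminaries}\label{sec:prelim}

This section fixes conventions and states the one quantum subroutine that the main algorithm needs.

\subsection{Preliminaries on Quantum Computing}

States are unit vectors, and $\langle\cdot,\cdot\rangle$ is linear in its second argument. A \emph{query} is one application of the oracle or its inverse, possibly controlled. Operations that do not depend on the oracle are free. Query bounds hold on every run unless stated otherwise. Logarithms are natural, and implied constants are universal unless a dependence is stated.

\subsection{The Two-Reflection Algorithm}

Grover's algorithm alternates a reflection that depends on the input with one that does not. The following known generalization reduces the design of such an algorithm to an algebraic identity. We include a short proof.

\begin{lemma}[Two-reflection algorithm]\label{lem:reflect}
Let $\mathcal F_1$ and $\mathcal F_0$ be sets of unitaries on a finite-dimensional space $\mathcal H$, let $\mathcal K$ be a Hilbert space, and let $C>0$. Suppose that there are vectors $a_U,b_{\tilde U}\in\mathcal H\otimes\mathcal K$ with $\|a_U\|\le C$, $\|b_{\tilde U}\|\le1$ and
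\[
\big\langle a_U,\,((U-\tilde U)\otimes I)\,b_{\tilde U}\big\rangle=1
\qquad\text{for all }U\in\mathcal F_1,\ \tilde U\in\mathcal F_0 .
\]
Then an algorithm with $O(1+C)$ queries accepts each oracle in $\mathcal F_1$, and rejects each oracle in $\mathcal F_0$, with probability at least $2/3$.
\end{lemma}

\section{Quantum Discrete Simulation Optimization}\label{sec:model}

We first state the selection problem and define the noise range. We then describe the oracle and the algorithm.

\subsection{Discrete Simulation Optimization}

Let $\X$ be a set of $N\ge2$ solutions. A random input $\xi$ determines outputs $Y(x,\xi)$ with unknown means $y(x)=\E\,Y(x,\xi)$. A solution $x$ is \emph{$\epsilon$-optimal} if $y(x)\ge\max_\X y-\epsilon$. An algorithm is \emph{$(\epsilon,\delta)$-PAC} if, on every instance, it returns an $\epsilon$-optimal solution with probability at least $1-\delta$. We replace boundedness by a condition on second moments.

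\begin{assumption}\label{ass}
Distinct points $v_x$, $x\in\X$, of a Euclidean space are known such that, with $d(x,x')=\|v_x-v_{x'}\|$,
\[
\Var\big(Y(x,\xi)-Y(x',\xi)\big)\le d(x,x')^2\qquad\text{for all }x,x'\in\X.
\]
\end{assumption}

\begin{remark}
Any positive definite upper bound on the covariance matrix of the outputs is the Gram matrix of such points. For independent outputs with variances at most $\sigma_x^2$, take orthogonal $v_x$ of length $\sigma_x$. For outputs in $[0,1]$, orthogonal $v_x$ of length $1/\sqrt2$ always work. The means are unrestricted.
\end{remark}

A \emph{pair} $e=(x,x')$ is a two-element set with a fixed orientation. Write $\nabla_ef=f(x)-f(x')$, $d_e=d(x,x')$, $d_{\max}=\max_ed_e$, and $\osc_Af=\max_Af-\min_Af$. Given lengths $\ell_e\ge0$ on the pairs in $A\subseteq\X$, call finitely many functions $f_j:A\to\R$ \emph{$\ell$-admissible} if $\sum_j(\nabla_ef_j)^2\le\ell_e^2$ for every pair $e$ in $A$. Define
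\begin{equation}\label{eq:gamma}
\Gamma(A,\ell)=\sup\Big\{\Big(\sum_j(\osc_Af_j)^2\Big)^{1/2}:\ (f_j)\text{ is $\ell$-admissible}\Big\}.
\end{equation}
The \emph{noise range} of $A$ is $\Gamma(A)=\Gamma(A,d)$, with $\Gamma(\emptyset)=0$, and we put $\Gamma=\Gamma(\X)$.

The name reflects an equivalent description: $\Gamma^2$ is the supremum of $\E(\max_xZ_x-\min_xZ_x)^2$ over random vectors $Z$ with $\E(\nabla_eZ)^2\le d_e^2$ for all $e$. For one inequality, let $Z=\sqrt J f_j$ with $j$ uniform among $J$ admissible functions. The other follows from Lemma~\ref{lem:dual}(a) below.

\subsection{Quantum Simulation Oracle}

\begin{definition}[Paired simulation oracle]\label{def:oracle}
A paired simulation oracle is a unitary $\Q=\sum_e\ket e\bra e\otimes\Q_e$ on a finite-dimensional space with the following property. For each pair $e=(x,x')$, measuring two designated output registers of $\Q_e\ket0$ gives a sample of $(Y(x,\xi),Y(x',\xi))$. All other registers, and the action of $\Q_e$ on other states, are arbitrary.
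\end{definition}

Outputs thus take finitely many values, in a known number format. An algorithm may depend on this format and on the register sizes, but query bounds must hold uniformly over them.

The oracle of \citet{HHZ26}, which we call the \emph{one-solution oracle}, maps $\ket x\ket0\ket0$ to $\ket x\sum_{\xi_x}\sqrt{P(\xi_x)}\ket{\xi_x}\ket{Y(x,\xi_x)}$. Two calls on separate registers give a paired oracle with independent outputs. If the oracle is compiled from the source code of a simulator, one can instead prepare the random input once and evaluate it at both solutions. This gives a paired oracle with common random numbers, again for the price of two runs.

\subsection{Network Adaptive Search}

Our algorithm, Simulation Optimization via Network Adaptive Search (SONAS), has two building blocks.

The first is $\textsc{Test}(A,B,x_0,\tau,\eta,\alpha)$, where $x_0\in A$ and $B\subseteq A$. With error probability $\alpha$, it decides whether $\max_By-y(x_0)$ is at least $\tau+\eta$ or at most $\tau$ (Lemma~\ref{lem:test}). Informally, a quantum walk moves between the solutions of $A$ and carries a wave packet of width $\eta$. At $x$, the packet is centered at $y(x)-y(x_0)$. Crossing a pair $e$ translates the packet by the difference of the means, at cost $O(1+d_e/\eta)$. Translations compose exactly, so the packet does not spread along a chain of comparisons. The proof turns this picture into vectors for Lemma~\ref{lem:reflect}.

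The second is $\textsc{Localize}(A)$, which makes no queries. It draws a subset of $A$ with half the size and half the noise range, and each solution is retained with probability at least a universal constant $c_0$ (Lemma~\ref{lem:local}). We write $\textsc{Localize}^k$ for $k$ successive applications. Set
\[
r=\lceil3c_0^{-k}\rceil,\qquad m=\lceil30(1+\log r)\rceil,\qquad\alpha_0=\frac1{20(r+m^2)},
\]
where $k$ is the least positive integer for which $16m^2\le2^{k/2}$. It exists because $m=O(k)$. All of these numbers are universal constants.

\begin{algorithm}[ht]
\caption{SONAS$(\epsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State $n\gets\lceil\log(2/\delta)\rceil$; choose any $\hat x\in\X$
\For{$i=1,\dots,n$}
\State $x\gets\textsc{Select}(\X,\epsilon/2)$
\State \textbf{if} $x\ne\hat x$ and $\textsc{Test}(\{x,\hat x\},\{x\},\hat x,0,\epsilon/2,\delta/(2n))$ accepts \textbf{then} $\hat x\gets x$
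\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Select}$(A,\epsilon)$}\label{alg:select}
\begin{algorithmic}[1]
\State Choose any $\hat x\in A$; \textbf{if} $|A|=1$ \textbf{then return} $\hat x$
\State Draw $B_1,\dots,B_r$ independently from $\textsc{Localize}^k(A)$; $\mathit{count}\gets0$
\For{$i=1,\dots,r$}
\If{$B_i\ne\emptyset$, $\mathit{count}<m$, and $\textsc{Test}(A,B_i,\hat x,\epsilon/2,\epsilon/2,\alpha_0)$ accepts}
\State $\mathit{count}\gets\mathit{count}+1$ \Comment{$B_i$ is \emph{expanded}}
\For{$j=1,\dots,m$}
\State $x\gets\textsc{Select}(B_i,\epsilon/8)$
\State \textbf{if} $\textsc{Test}(A,\{x\},\hat x,0,\epsilon/8,\alpha_0)$ accepts \textbf{then} $\hat x\gets x$
\EndFor
\EndIf
\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:select} recurses into a subset only when that subset beats the incumbent $\hat x$. The subsets arrive in random order, so this happens about $\log r$ times, while each subproblem is cheaper by a power of $r$. Algorithm~\ref{alg:main} raises the confidence by repetition.

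\section{Correctness and Query Complexity Analysis}\label{sec:analysis}

We begin with elementary properties of the noise range.

\begin{lemma}[Properties of the noise range]\label{lem:basic}
The following hold for $\emptyset\ne B\subseteq A\subseteq\X$, even if the points $v_x$ are not distinct.
\begin{enumerate}
\item[(a)] Every $d$-admissible family on $B$ extends to one on $A$. Hence $\Gamma(B)\le\Gamma(A)$.
\item[(b)] If $A$ contains $n\ge2$ points at mutual distances at least $t$, then $\Gamma(A)^2\ge nt^2/2$.
\item[(c)] $\Gamma(A)^2\le2\sum_{x\in A}\|v_x\|^2$.
\item[(d)] $\Gamma(A,\eta+d)\le2\Gamma(A)+4\eta\sqrt{|A|}$ for every $\eta>0$.
\end{enumerate}
\end{lemma}

For weights $w_e\ge0$, let $\En_w(f)=\sum_ew_e(\nabla_ef)^2$. If the weights are read as conductances, the least $R$ with $(\osc f)^2\le R\,\En_w(f)$ for all $f$ is the largest effective resistance between two solutions. The next lemma explains why our bounds match. Part (a) supplies the network for the algorithm, and part (b) supplies the hard instances.

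\begin{lemma}[Duality]\label{lem:dual}
Let $|A|\ge2$, and let $\ell_e>0$ for every pair $e$ in $A$.
\begin{enumerate}
\item[(a)] There are weights with $\sum_ew_e\ell_e^2=1$ and $(\osc_Af)^2\le\Gamma(A,\ell)^2\,\En_w(f)$ for all $f:A\to\R$.
\item[(b)] With $n=|A|^2$, there are functions $g_1,\dots,g_n$ on $A$, each with minimum $0$ and maximum $1$, such that $n^{-1}\sum_j(\nabla_eg_j)^2\le2\ell_e^2/\Gamma(A,\ell)^2$ for every $e$.
\end{enumerate}
\end{lemma}

For nonempty $A$, put
\[
\kappa(A,\eta)=\sqrt{|A|-1}+\Gamma(A)/\eta .
\]
Lemmas~\ref{lem:reflect} and~\ref{lem:dual}(a) yield a test of this cost.

\begin{lemma}[Correctness and query complexity of \textsc{Test}]\label{lem:test}
Let $|A|\ge2$, $\emptyset\ne B\subseteq A$, $x_0\in A$, $\tau\ge0$, $\eta>0$ and $\alpha\in(0,1/3]$. There is an algorithm $\textsc{Test}(A,B,x_0,\tau,\eta,\alpha)$ with $O(\kappa(A,\eta)\log(1/\alpha))$ queries that, with probability at least $1-\alpha$, accepts if $\max_By-y(x_0)\ge\tau+\eta$ and rejects if $\max_By-y(x_0)\le\tau$.
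\end{lemma}

The next lemma involves no quantum computation. Its proof multiplies the optimal weights by the modulus of a complex Gaussian field on the network. Solutions at which the field is large tend to acquire small resistance, while the total weight stays bounded.

\begin{lemma}[Localization]\label{lem:local}
There is a universal $c_0>0$ such that every $A\subseteq\X$ has a random subset $B=\textsc{Localize}(A)$, whose law depends only on $A$ and $d$, with
\[
\Gamma(B)\le\tfrac12\Gamma(A)\ \text{ and }\ |B|\le\lceil|A|/2\rceil\ \text{ always},\qquad\Prob(x\in B)\ge c_0\ \text{ for every }x\in A.
\]
\end{lemma}

These two lemmas make selection as cheap as a single test, up to a constant factor.

\begin{lemma}[Correctness and query complexity of Algorithm~\ref{alg:select}]\label{lem:select}
For nonempty $A$, $\textsc{Select}(A,\epsilon)$ uses $O(\kappa(A,\epsilon))$ queries. With probability at least $2/3$, it returns $\hat x\in A$ with $y(\hat x)\ge\max_Ay-\epsilon$.
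\end{lemma}

We can now state the main results.

\begin{theorem}[Correctness and query complexity of Algorithm~\ref{alg:main}]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\epsilon>0$ and $\delta\in(0,1/3]$, and put $L=\log(1/\delta)$. SONAS is $(\epsilon,\delta)$-PAC and uses
\[
O\Big(\Big(\sqrt N+\frac\Gamma\epsilon\Big)L+\Big(1+\frac{d_{\max}}\epsilon\Big)L^2\Big)
\]
queries. For fixed $\delta$, this is $O(\sqrt N+\Gamma/\epsilon)$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any distinct points $v_x$ and any $\epsilon>0$. Consider algorithms that are $(\epsilon,1/3)$-PAC under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] A quantum algorithm needs $\Omega(\sqrt N+\Gamma/\epsilon)$ queries to the paired oracle.
\item[(b)] A classical algorithm needs $\Omega(N+\Gamma^2/\epsilon^2)$ independent paired runs.
\item[(c)] Suppose that $\epsilon\le\Gamma/(12N^2)$. Then the bound in (a) holds even if $\xi$ is uniform on a known finite set and one query maps $\ket\xi\ket b$ to $\ket\xi\ket{b\oplus(Y(x,\xi))_{x\in\X}}$.
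\end{enumerate}
\end{theorem}

The query complexity at constant confidence is therefore $\Theta(\sqrt N+\Gamma/\epsilon)$ for every $d$ and every $\epsilon$. By part (c), simulating more than two solutions on the same input gains at most a constant factor when $\epsilon$ is small.

\section{Examples}\label{sec:examples}

We now evaluate the bounds in three settings. Throughout this section $\delta\in(0,1/3]$ is fixed. The first result uses only the oracle of \citet{HHZ26}.

\begin{corollary}[Unequal variances]\label{cor:indep}
With the one-solution oracle and known bounds $\Var Y(x,\xi_x)\le\sigma_x^2$, where $\sigma_x>0$, the query complexity is $\Theta\big(\sqrt N+(\sum_x\sigma_x^2)^{1/2}/\epsilon\big)$.
\end{corollary}

The second concerns common random numbers on a discretized decision space.

\begin{corollary}[Lipschitz noise]\label{cor:grid}
Let $\X=\{1/n,2/n,\dots,1\}^q$ with $n\ge2$ and $q$ fixed, and let $d(x,x')=\|x-x'\|$. Then $\Gamma$ has order $1$ for $q=1$, order $\sqrt{\log N}$ for $q=2$, and order $N^{1/2-1/q}$ for $q\ge3$. The query complexities are those in Table~\ref{tab}.
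\end{corollary}

Only the noise has to be Lipschitz. For instance, a newsvendor with order quantity $x$, demand $\xi$, and an arbitrary unknown cost function $c$ earns $\min(x,\xi)-c(x)$. This fits the case $q=1$. With $N=\epsilon^{-2}$ order quantities, the query count falls from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

Finally, for bounded outputs the covariance can be learned in a first stage, as in the two-stage procedure of \citet{Rinott78}.

\begin{corollary}[Unknown covariance]\label{cor:unknown}
Suppose only that the outputs lie in $[0,1]$, and let $\epsilon\in(0,1)$. Let $d^*_e$ be the true standard deviation of $\nabla_eY(\cdot,\xi)$, and put $\Gamma^*=\Gamma(\X,d^*)$. There is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-optimal solution after
\[
O\Big(\frac{\Gamma^*}\epsilon+N^{5/4}\sqrt{\frac{\log N}\epsilon}\Big)
\]
paired queries. With the one-solution oracle, the bound is
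\[
O\Big(\frac{(\sum_x\Var Y(x,\xi_x))^{1/2}}\epsilon+N^{3/4}\sqrt{\frac{\log N}\epsilon}\Big).
\]
On the same event, both query counts are also $O(\sqrt N/\epsilon)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The quantum cost of selection is the sum of a search term $\sqrt N$ and a noise term $\Gamma/\epsilon$. The product $\sqrt N/\epsilon$ of earlier work is the value of this sum for independent solutions of equal, constant variance.

Three questions remain. The first is whether the bound can be reached with few gates and moderate constants. The second is whether Theorem~\ref{thm:lower}(c) has an analogue for all $\epsilon$ when each evaluation of $Y(x,\xi)$ is charged separately. The third is how far the cost of learning the covariance in Corollary~\ref{cor:unknown} can be reduced.

\appendix

\section{Proof of Lemma~\ref{lem:reflect}}

Write $U$ for $U\otimes I$. First let both families be finite, so that we may take $\mathcal K$ finite-dimensional. We work in $\mathbb C\omega\oplus(\mathcal H\otimes\mathcal K)^{\oplus2}$, where $\omega$ is a new unit vector. Let $R_U$ fix $\omega$ and send $(h_1,h_2)$ to $(U^\dagger h_2,Uh_1)$. It costs two queries. Put
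\[
p_U=\frac1{5C}(U^\dagger a_U,\,a_U),\qquad q_{\tilde U}=5C\,(b_{\tilde U},\,-\tilde Ub_{\tilde U}).
\]
Then $R_Up_U=p_U$, $R_{\tilde U}q_{\tilde U}=-q_{\tilde U}$ and $\langle p_U,q_{\tilde U}\rangle=1$.

Let $R$ be the reflection about the span of $\{\omega-p_U:U\in\mathcal F_1\}$. It does not depend on the oracle. Given the oracle $V$, let $W=R_VR$ and $T=\lceil4\sqrt{1+50C^2}\rceil$. Prepare a counter in the uniform superposition over $0\le t<T$, apply $W^t$ to $\omega$, and accept if the counter is still in the uniform superposition. The acceptance probability is $\|T^{-1}\sum_{t<T}W^t\omega\|^2$.

If $V\in\mathcal F_1$, then $W$ fixes $\omega-p_V$. The acceptance probability is therefore at least $1/(1+\|p_V\|^2)\ge25/27$.

If $V\in\mathcal F_0$, then $\omega+q_V$ is orthogonal to every $\omega-p_U$. Hence $W(\omega+q_V)=-\omega+q_V$, that is, $2\omega=(I-W)(\omega+q_V)$. The sum over $t$ telescopes, and the acceptance probability is at most $\|\omega+q_V\|^2/T^2\le1/16$.

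For infinite families, apply this construction to finite $1/(100T)$-nets of $\mathcal F_1$ and $\mathcal F_0$ in operator norm. They exist because $\dim\mathcal H<\infty$. The algorithm makes at most $2T$ queries, so replacing an oracle by a nearby net point changes the acceptance probability by at most $1/25$.\qed

\section{Proof of Lemma~\ref{lem:basic}}

(a) A $d$-admissible family is a $1$-Lipschitz map $v_x\mapsto(f_j(x))_j$ into a Euclidean space. By the theorem of \citet{Kir34}, a $1$-Lipschitz map from a subset of one Euclidean space into another extends to a $1$-Lipschitz map on the whole space.

(b) On the $n$ points, the functions $f_j=(t/\sqrt2)\mathbf 1_{\{j\}}$ are admissible. Now apply (a).

(c) Let bars denote averages over $A$. We have $(\osc_Af)^2\le2\sum_x(f(x)-\bar f)^2=\frac2{|A|}\sum_e(\nabla_ef)^2$. Summing over an admissible family gives
\[
\Gamma(A)^2\le\frac2{|A|}\sum_ed_e^2=2\sum_x\|v_x-\bar v\|^2\le2\sum_x\|v_x\|^2 .
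\]

(d) Let $A_0\subseteq A$ be a maximal set with mutual distances at least $\eta$. Choose $p(x)\in A_0$ with $d(x,p(x))<\eta$ for each $x\in A$. If $(f_j)$ is $(\eta+d)$-admissible, then $(f_j/2)$ is $d$-admissible on $A_0$, and $\sum_j(f_j(x)-f_j(p(x)))^2\le4\eta^2$. Moreover,
\[
\osc_Af_j\le\osc_{A_0}f_j+2\Big(\sum_x\big(f_j(x)-f_j(p(x))\big)^2\Big)^{1/2}.
\]
Take the Euclidean norm over $j$ and use $\Gamma(A_0)\le\Gamma(A)$.\qed

\section{Proof of Lemma~\ref{lem:dual}}

Let $\mathcal C$ be the convex hull of the vectors $((\nabla_eg)^2)_e$, where $g$ has minimum $0$ and maximum $1$. It is compact and does not contain $0$. Put $\lambda=\min_{c\in\mathcal C}\max_ec_e/\ell_e^2>0$. We claim that $\lambda=\Gamma(A,\ell)^{-2}$.

Let $(f_j)$ be admissible, with each $f_j$ nonconstant, and put $S=\sum_j(\osc f_j)^2$. Rescale each $f_j$ affinely to have range $[0,1]$ and give it weight $(\osc f_j)^2/S$. This produces $c\in\mathcal C$ with $c_e\le\ell_e^2/S$, so $S\le1/\lambda$. Conversely, write a minimizer as $c_e=\sum_jp_j(\nabla_eg_j)^2$ with a probability vector $p$. The functions $\sqrt{p_j/\lambda}\,g_j$ are admissible and have $S=1/\lambda$. This proves the claim.

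(a) By the minimax theorem, $\lambda=\max_w\min_{c\in\mathcal C}\sum_ew_ec_e$, where $w\ge0$ and $\sum_ew_e\ell_e^2=1$. For a maximizing $w$, every $f$ satisfies $\En_w(f)\ge\lambda(\osc f)^2$.

(b) By Carath\'eodory's theorem, the minimizer needs at most $\binom{|A|}2+1\le n$ functions. Take $\lfloor2np_j\rfloor$ copies of $g_j$. This gives at least $2n-n=n$ functions, and any $n$ of them satisfy $n^{-1}\sum(\nabla_eg)^2\le2c_e\le2\lambda\ell_e^2$.\qed

\section{Proof of Lemma~\ref{lem:test}}

By majority voting, it suffices to treat $\alpha=1/3$. All pairs below lie in $A$. Put $\ell_e=2\pi(1+d_e/\eta)$ and $C=\Gamma(A,\ell)$. Lemma~\ref{lem:basic}(d) gives $1+C=O(\kappa(A,\eta))$.

We apply Lemma~\ref{lem:reflect} to $U=\bigoplus_eU_e$, where $U_e=\Q_e\oplus\Q_e^\dagger$. The family $\mathcal F_1$ comes from the instances that must be accepted, and $\mathcal F_0$ from those that must be rejected. Fix one of each, and mark the second with tildes. Note that $U$ determines the means on $A$.

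\medskip\noindent\textbf{Step 1: one pair.}
Let $D$ be the Hermitian operator that multiplies a basis state by the difference of its two output registers. It is the same for all instances. Put
\[
\psi_e=\Q_e\ket0,\qquad\chi_e=(D-\nabla_ey)\psi_e,\qquad\Delta_e=\Q_e-\tilde\Q_e .
\]
Then $\chi_e\perp\psi_e$, and $\|\chi_e\|\le d_e$ by Assumption~\ref{ass}. The same holds with tildes. Letting $D$ act on either side of $\langle\psi_e,D\tilde\psi_e\rangle$ gives
\begin{equation}\label{eq:mean}
(\nabla_ey-\nabla_e\tilde y)\langle\psi_e,\tilde\psi_e\rangle
=\langle\psi_e,\tilde\chi_e\rangle-\langle\chi_e,\tilde\psi_e\rangle
=\bra0\Delta_e^\dagger\ket{\tilde\chi_e}+\bra{\chi_e}\Delta_e\ket0 .
\end{equation}
Also,
\begin{equation}\label{eq:overlap}
1-\langle\psi_e,\tilde\psi_e\rangle=\bra{\psi_e}\Delta_e\ket0 .
\end{equation}

\medskip\noindent\textbf{Step 2: wave packets.}
Let $\phi(u)=\sqrt{2/\eta}\,\sin(\pi u/\eta)\mathbf 1_{[0,\eta]}(u)$ and $\phi_z=\phi(\cdot-z)\in L^2(\R)$. Then $\|\phi_z\|=1$. The map $z\mapsto\phi_z$ is continuously differentiable in $L^2$, and its derivative $\dot\phi_z$ has norm $\pi/\eta$. Put $z(x)=y(x)-y(x_0)$, define $\tilde z$ likewise, and let
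\[
h(x)=\langle\phi_{z(x)},\phi_{\tilde z(x)}\rangle .
\]
For $e=(x,x')$, write $z_t=tz(x)+(1-t)z(x')$, and similarly $\tilde z_t$. Since $\langle\phi_z,\phi_{\tilde z}\rangle$ depends only on $z-\tilde z$,
\[
\nabla_eh=(\nabla_ey-\nabla_e\tilde y)\,\gamma_e,\qquad\gamma_e=\int_0^1\langle\dot\phi_{z_t},\phi_{\tilde z_t}\rangle\,dt .
\]
Thus $\gamma_e$ is an inner product in $L^2([0,1]\times\R)$. Its left vector has norm $\pi/\eta$ and depends only on $U$. Its right vector has norm $1$ and depends only on $\tilde U$.

Multiply \eqref{eq:overlap} by $\nabla_eh$, multiply \eqref{eq:mean} by $\gamma_e$, and add. This gives
\[
\nabla_eh=h(x)\bra{\psi_e}\Delta_e\ket0-h(x')\bra{\psi_e}\Delta_e\ket0
+\gamma_e\bra{\chi_e}\Delta_e\ket0+\gamma_e\bra0\Delta_e^\dagger\ket{\tilde\chi_e}.
\]
By taking tensor products, each of the four terms has the form $\langle a,((U_e-\tilde U_e)\otimes I)b\rangle$, where $a$ depends only on $U$ and $b$ only on $\tilde U$. The norms $(\|a\|,\|b\|)$ are at most
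\[
(1,1),\qquad(1,1),\qquad(\pi d_e/\eta,\,1),\qquad(\pi/\eta,\,d_e).
\]
In each term, rescale $a$ and $b$ by reciprocal constants so that their two bounds agree. Then take the direct sum of the four auxiliary spaces. We obtain vectors $a_e$ and $b_e$, depending only on $U$ and on $\tilde U$ respectively, with
\begin{equation}\label{eq:edge}
\nabla_eh=\big\langle a_e,((U_e-\tilde U_e)\otimes I)b_e\big\rangle,\qquad\|a_e\|^2,\ \|b_e\|^2\le2+2\pi d_e/\eta\le\ell_e .
\end{equation}

\medskip\noindent\textbf{Step 3: a flow.}
Let $x_1$ be the first maximizer of $y$ on $B$ in a fixed order. It depends only on $U$. We have $z(x_0)=\tilde z(x_0)=0$ and $z(x_1)-\tilde z(x_1)\ge\eta$. Hence $h(x_0)=1$ and $h(x_1)=0$.

Take $w$ from Lemma~\ref{lem:dual}(a), so that $|f(x_0)-f(x_1)|\le C\,\En_w(f)^{1/2}$ for all $f$. By the Riesz representation theorem, there are real numbers $t_e$, depending on the instance only through $x_1$, with $\sum_et_e^2\le C^2$ and
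\[
f(x_0)-f(x_1)=\sum_et_e\sqrt{w_e}\,\nabla_ef\qquad\text{for all }f:A\to\R .
\]
Define $a_U=\bigoplus_et_e\ell_e^{-1/2}a_e$ and $b_{\tilde U}=\bigoplus_e(w_e\ell_e)^{1/2}b_e$. By \eqref{eq:edge}, $\|a_U\|\le C$ and $\|b_{\tilde U}\|^2\le\sum_ew_e\ell_e^2=1$. Finally,
\[
\big\langle a_U,((U-\tilde U)\otimes I)b_{\tilde U}\big\rangle=\sum_et_e\sqrt{w_e}\,\nabla_eh=h(x_0)-h(x_1)=1 .
\]
Lemma~\ref{lem:reflect} now gives the test.\qed

\section{Proof of Lemma~\ref{lem:local}}

If $|A|\le1$, take $B=A$. Otherwise rescale $d$ so that $\Gamma(A)=1$, and put $K=32000$. We construct a random $B'\subseteq A$ with $\Gamma(B')\le1/2$ and $\Prob(x\in B')\ge e^{-K^2}/(4K^2)$ for all $x\in A$. To obtain $B$, split $A$ into two parts of size at most $\lceil|A|/2\rceil$ and intersect $B'$ with one of them, chosen by an independent fair coin. By Lemma~\ref{lem:basic}(a), this proves the lemma with $c_0=e^{-K^2}/(8K^2)$.

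\medskip\noindent\textbf{Step 1: a cell of small radius.}
Choose a maximal set of centers in $A$ at mutual distances at least $1/K$. By Lemma~\ref{lem:basic}(b), there are at most $2K^2$ of them. Assign each solution to a nearest center. Pick one of the resulting cells $A'$ uniformly at random, and let $o$ be its center. Then $d(o,u)\le1/K$ for $u\in A'$.

It remains to find $B'\subseteq A'$ with $\Gamma(B')\le1/2$ that contains each $x\in A'$ with probability at least $e^{-K^2}/2$. If $A'=\{o\}$, take $B'=A'$. Assume from now on that $|A'|\ge2$.

\medskip\noindent\textbf{Step 2: a network.}
Since $\Gamma(A')\le1$, Lemma~\ref{lem:dual}(a) gives weights $w^0$ on the pairs of $A'$ with $\sum_ew^0_ed_e^2=1$ and $(\osc_{A'}f)^2\le\En_{w^0}(f)$. The numbers $p_u=\frac12\sum_{e\ni u}w^0_ed_e^2$ sum to $1$. Obtain $w$ from $w^0$ by adding $K^2p_u$ to the pair $\{o,u\}$ for each $u\ne o$.

The form $\En_w$ is positive definite on functions that vanish at $o$. Let $G$ be the inverse of its matrix, extended by zeros in row and column $o$. Then $G_{uu}=\max_{f(o)=0}f(u)^2/\En_w(f)\le1$. For $x\ne o$, the function $u\mapsto G_{ux}$ is the potential of a unit current from $x$ to $o$. The maximum principle and conservation of current give $0\le G_{ux}\le G_{xx}$ and $\sum_{u\ne o}w_{\{o,u\}}G_{ux}=1$. In particular,
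\begin{equation}\label{eq:green}
\sum_up_uG_{ux}\le K^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 3: random weights.}
Let $\varphi\in\mathbb C^{A'}$ have $\varphi_o=1$ and density proportional to $\exp(-\frac12\sum_ew_e|\nabla_e\varphi|^2)$ in the other coordinates. The real and imaginary parts of $\varphi-1$ are independent centered Gaussian vectors with covariance $G$. Write $\varphi_u=\rho_ue^{i\theta_u}$, with $\rho_o=1$ and $\theta_o=0$. Define
\[
w'_e=w_e\rho_u\rho_{u'}\ \text{ for }e=(u,u'),\qquad W=\sum_ew'_ed_e^2,\qquad c_x=\E[\cos\theta_x\mid\rho].
\]
These are functions of the vector $\rho$. Let
\[
B'=\{x\in A':1-c_x\le8/K\}\ \text{ if }W\le100,\qquad B'=\{o\}\ \text{ otherwise}.
\]
The center $o$ always belongs to $B'$.

\medskip\noindent\textbf{Step 4: the noise range of $B'$.}
Fix $\rho$ with $W\le100$. All expectations in this step are conditional on $\rho$. The angles $(\theta_u)_{u\ne o}$ have density proportional to $e^H$ on a torus, where $H=\sum_ew'_e\cos\nabla_e\theta$.

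Let $f(o)=0$, and put $\partial=\sum_{u\ne o}f(u)\,\partial/\partial\theta_u$. Integration by parts gives $\E[\partial F]=-\E[F\,\partial H]$ for every smooth periodic $F$. The choice $F=\partial H$ gives
\[
\E(\partial H)^2=\sum_ew'_e(\nabla_ef)^2\,\E\cos\nabla_e\theta\le\En_{w'}(f).
\]
The choice $F=\sin\theta_x$ and the Cauchy--Schwarz inequality then give
\[
f(x)^2c_x^2\le\E[\sin^2\theta_x]\,\En_{w'}(f)\le2(1-c_x)\,\En_{w'}(f).
\]
For $x\in B'$, it follows that $f(x)^2\le(20/K)\,\En_{w'}(f)$. Hence $(\osc_{B'}f)^2\le(80/K)\,\En_{w'}(f)$ for every $f:A'\to\R$.

Extend any $d$-admissible family from $B'$ to $A'$ by Lemma~\ref{lem:basic}(a), and sum this inequality over the family. We obtain $\Gamma(B')^2\le80W/K\le1/4$.

\medskip\noindent\textbf{Step 5: the inclusion probability.}
Fix $x\ne o$ and put $g=G_{xx}\in(0,1]$. Write $\varphi_x=1+\sqrt g\,\zeta$, where $\zeta$ has independent standard normal real and imaginary parts. The event $E_x=\{\rho_x\ge Kg\}$ contains $\{\operatorname{Re}\zeta\ge K\}$, so $\Prob(E_x)\ge e^{-K^2}$. We bound $W$ and $1-c_x$ on this event.

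Since $\E e^{|\zeta|^2/4}=2$, Jensen's inequality gives $\E[|\zeta|^2\mid E_x]\le4\log(2e^{K^2})\le5K^2$. Gaussian conditioning gives
\[
\E\big[|\varphi_u-1|^2\mid\varphi_x\big]\le2G_{uu}+G_{ux}^2|\zeta|^2/g\le2+G_{ux}|\zeta|^2 .
\]
Using $\rho_u\rho_{u'}\le(\rho_u^2+\rho_{u'}^2)/2$, $d(o,u)\le1/K$ and $\rho_u\le1+|\varphi_u-1|$, we also have
\[
W\le\sum_up_u(\rho_u^2+\rho_u)\le4+3\sum_up_u|\varphi_u-1|^2 .
\]
Together with \eqref{eq:green}, these bounds give $\E[W\mid E_x]\le4+3(2+5)=25$.

Conditional on $\rho_x$ alone, $\theta_x$ has density proportional to $e^{\lambda\cos\theta}$, where $\lambda=\rho_x/g$. Under this law, integration by parts gives $\lambda\,\E\sin^2\theta=\E\cos\theta\le1$, so $\E|\cos\theta|\ge1-1/\lambda$. Given $|\cos\theta|=t$, the mean of $\cos\theta$ is $t\tanh(\lambda t)\ge t-1/\lambda$. Thus $\E[1-\cos\theta]\le2/\lambda$. On $E_x$ we have $\lambda\ge K$, and $E_x$ is determined by $\rho_x$. Therefore
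\[
\E[1-c_x\mid E_x]=\E[1-\cos\theta_x\mid E_x]\le2/K .
\]
By Markov's inequality, each of the events $\{W>100\}$ and $\{1-c_x>8/K\}$ has probability at most $1/4$ given $E_x$. Hence $\Prob(x\in B')\ge e^{-K^2}/2$.\qed

\section{Proof of Lemma~\ref{lem:select}}

We use induction on $|A|$. The case $|A|=1$ is immediate. Let $|A|\ge2$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:shrink}
\Gamma(B_i)\le2^{-k}\Gamma(A),\qquad|B_i|-1\le2^{-k}(|A|-1),\qquad\Prob(x\in B_i)\ge c_0^k\quad(x\in A).
\end{equation}
In particular, $|B_i|<|A|$.

\medskip\noindent\textbf{Correctness.}
Put $M_i=\max_{B_i}y$, with $\max\emptyset=-\infty$, and $\bar M_i=\max_{j\le i}M_j$. Call $i$ a \emph{record} if $M_i>M_j$ for all $j<i$. The $M_i$ are independent and identically distributed, so the expected number of records is at most $1+\log r$. Consider four bad events.
\begin{enumerate}
\item No $B_i$ contains a maximizer of $y$ on $A$. This has probability at most $e^{-3}<1/20$.
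\item One of the at most $r+m^2$ tests at this level violates its guarantee. This has probability at most $1/20$.
\item In some expansion, all $m$ recursive calls fail. By induction, this has probability at most $m3^{-m}<1/20$.
\item There are at least $m/3$ records. By Markov's inequality, this has probability at most $1/10$.
\end{enumerate}
With probability at least $3/4$, none occurs. Assume this is the case.

The incumbent is replaced only by a better solution, so $y(\hat x)$ never decreases. An expansion of $B_i$ starts with $y(\hat x)<M_i-\epsilon/2$. One of its recursive calls returns $x$ with $y(x)\ge M_i-\epsilon/8$, so it ends with $y(\hat x)\ge M_i-\epsilon/4$. Each expansion therefore gains more than $\epsilon/4$. If the test on $B_i$ rejects, then $y(\hat x)>M_i-\epsilon$. Consequently, until the cap $\mathit{count}<m$ blocks an iteration,
\begin{equation}\label{eq:inv}
y(\hat x)\ge\bar M_i-\epsilon\quad\text{after iteration }i.
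\end{equation}
In a stretch of non-record indices, $\bar M_i$ is constant and an expansion requires $y(\hat x)<\bar M_i-\epsilon/2$. By \eqref{eq:inv}, each such stretch contains at most two expansions. So $\mathit{count}$ never exceeds three times the number of records, which is less than $m$, and the cap never blocks. Now \eqref{eq:inv} with $i=r$ gives $y(\hat x)\ge\max_Ay-\epsilon$.

\medskip\noindent\textbf{Query complexity.}
By Lemma~\ref{lem:test}, the tests at this level cost at most $C_1\kappa(A,\epsilon)$ in total, for a universal $C_1$. There are at most $m^2$ recursive calls, and \eqref{eq:shrink} gives $\kappa(B_i,\epsilon/8)\le8\cdot2^{-k/2}\kappa(A,\epsilon)$. If each call costs at most $2C_1\kappa(B_i,\epsilon/8)$, the total is at most
\[
C_1\kappa(A,\epsilon)\big(1+16m^22^{-k/2}\big)\le2C_1\kappa(A,\epsilon).
\]
This completes the induction.\qed

\section{Proof of Theorem~\ref{thm:upper}}

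By Lemma~\ref{lem:select}, some call to \textsc{Select} returns an $(\epsilon/2)$-optimal solution, except with probability $3^{-n}\le\delta/2$. All the comparisons in Algorithm~\ref{alg:main} meet their guarantees, except with probability $\delta/2$. Outside these two events, $y(\hat x)$ never decreases and ends within $\epsilon/2$ of the best candidate. The output is then $\epsilon$-optimal.

The calls to \textsc{Select} cost $O((\sqrt N+\Gamma/\epsilon)L)$. The noise range of a pair $e$ is $d_e$, so each of the $O(L)$ comparisons costs $O((1+d_{\max}/\epsilon)L)$. The last claim follows from $d_{\max}\le\Gamma$, which holds by Lemma~\ref{lem:basic}(a).\qed

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{A common argument for (a) and (b).}
We use a null instance $0$ and instances $a=(j,s)$, $s=\pm1$, such that $(j,1)$ and $(j,-1)$ have no $\epsilon$-optimal solution in common. The output laws of a PAC algorithm on these two instances are at total variation distance at least $1/3$. Let $j$ be random, let $s$ be an independent fair sign, and let $\nu^a$ be the output law on instance $a$. The triangle inequality gives
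\begin{equation}\label{eq:tv}
\E_a\,\mathrm{TV}(\nu^a,\nu^0)\ge1/6 .
\end{equation}
Let $P^a_e$ be the law of the two outputs of pair $e$, and let $\psi^a_e$ be the state with amplitudes $\sqrt{P^a_e}$. Fix a unitary $\Q^0_e$ that prepares $\psi^0_e$. Let $\Q^a_e$ be $\Q^0_e$ followed by the planar rotation that takes $\psi^0_e$ to $\psi^a_e$. Then $\|\Q^a_e-\Q^0_e\|=\|\psi^a_e-\psi^0_e\|$.

Suppose that $\E_a\|\psi^a_e-\psi^0_e\|^2\le\beta^2$ for every $e$. The oracles are block diagonal, so $\E_a\|(\Q^a-\Q^0)\Psi\|\le\beta$ for every fixed unit vector $\Psi$. The same holds for inverse and controlled queries. Defer all measurements, and replace the $T$ queries one at a time. The final states then satisfy $\E_a\|\Psi^a-\Psi^0\|\le T\beta$, and \eqref{eq:tv} gives
\begin{equation}\label{eq:hybrid}
T\ge1/(6\beta).
\end{equation}

\medskip\noindent\textbf{The terms $\sqrt N$ and $N$.}
Use deterministic outputs, equal to $0$ in the null instance and to $3s\epsilon\mathbf 1_{\{x=j\}}$ in instance $(j,s)$. Let $j$ be uniform on $\X$. We can take $\beta^2=4/N$, so $T\ge\sqrt N/12$. A classical run on the null instance touches $j$ with probability at most $2T/N$, so \eqref{eq:tv} gives $T\ge N/12$.

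\medskip\noindent\textbf{The terms $\Gamma/\epsilon$ and $\Gamma^2/\epsilon^2$.}
Take $g_1,\dots,g_n$ from Lemma~\ref{lem:dual}(b) with $A=\X$ and $\ell=d$, and let $j$ be uniform. Put
\[
Y'(x)=\mu(x)+\tfrac12\langle Z,v_x\rangle+\Lambda Z_0 ,
\]
where $Z$ is a standard Gaussian vector, $Z_0$ is an independent standard normal variable, and $\Lambda>0$. Let $\mu=0$ in the null instance and $\mu=3s\epsilon g_j$ in instance $(j,s)$.

The difference $\nabla_eY'$ has variance $d_e^2/4$. Given this difference, either output of the pair has variance at least $\Lambda^2$, and the shift in its conditional mean does not depend on $\Lambda$. As $\Lambda\to\infty$, the relative entropy between the null and alternative laws of the pair therefore tends to $18\epsilon^2(\nabla_eg_j)^2/d_e^2$. The average of this limit over $j$ is at most $36\epsilon^2/\Gamma^2$. Fix $\Lambda$ so that the average relative entropy is at most $49\epsilon^2/\Gamma^2$ for every $e$.

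Obtain $Y(x)$ by rounding $Y'(x)$ to a finite grid, the same for all instances. Choose the grid so that the root-mean-square rounding error is at most $\min\{\epsilon/10,\min_ed_e/4\}$ for every $x$ in each of the $2n+1$ instances. Then Assumption~\ref{ass} holds. An $\epsilon$-optimal solution has $g_j\ge3/5$ in instance $(j,1)$ and $g_j\le2/5$ in instance $(j,-1)$, so the two sets are disjoint. Rounding does not increase relative entropy, and relative entropy dominates squared Hellinger distance. Hence
\[
\E_a\|\psi^a_e-\psi^0_e\|^2\le\E_a\,\mathrm{KL}(P^0_e\,\|\,P^a_e)\le49\epsilon^2/\Gamma^2 .
\]
Now \eqref{eq:hybrid} gives $T\ge\Gamma/(42\epsilon)$, which proves (a).

For a classical algorithm, the chain rule bounds the average relative entropy of the null transcript with respect to the alternative one by $49T\epsilon^2/\Gamma^2$. By Pinsker's inequality and \eqref{eq:tv}, this average is at least $1/18$. This proves (b).

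\medskip\noindent\textbf{Part (c).}
Keep the $n=N^2$ functions $g_j$, and let $S=4n\lfloor\Gamma/(12n\epsilon)\rfloor$. Then $\Gamma/(6\epsilon)\le S\le\Gamma/(3\epsilon)$. Let $\xi$ range over $S$ seeds. A \emph{balanced table} leaves $S/2$ seeds blank and gives each label $(j,s)$ to $S/(4n)$ seeds. Put $Y(\cdot,\xi)=s\Gamma g_j$ if $\xi$ has label $(j,s)$, and $Y(\cdot,\xi)=0$ if $\xi$ is blank. We let a query return the label. Two such queries simulate one query for the output vector.

For a balanced table, the means vanish and $\E(\nabla_eY)^2=\frac{\Gamma^2}{2n}\sum_j(\nabla_eg_j)^2\le d_e^2$. Blanking one seed with label $(j,s)$ preserves this inequality and changes the means to $-s(\Gamma/S)g_j$. Since $\Gamma/S\ge3\epsilon$, the two signs lead to disjoint sets of $\epsilon$-optimal solutions.

Let $b$ be a uniformly random balanced table. Let $b'$ result from blanking a uniformly random labeled seed $\xi^*$. The argument for \eqref{eq:tv}, applied to each $b$, shows that the final states satisfy $\E\|\Psi^b-\Psi^{b'}\|\ge1/6$. So $\operatorname{Re}\E\langle\Psi^b,\Psi^{b'}\rangle$ starts at $1$ and ends at most at $1-1/72$.

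Given $b$, the seed $\xi^*$ is uniform on $S/2$ seeds. Given $b'$, it is uniform on the $S/2+1$ blank seeds. Let $\Pi_\xi$ project onto queries of seed $\xi$. By the Cauchy--Schwarz inequality, one query changes the expected inner product of the current states by at most
\[
2\,\E\big[\|\Pi_{\xi^*}\Psi^b\|\,\|\Pi_{\xi^*}\Psi^{b'}\|\big]\le4/S .
\]
At least $S/288=\Omega(\Gamma/\epsilon)$ label queries are therefore needed. In this regime $\Gamma/\epsilon\ge\sqrt N$.\qed

\section{Proofs of the Corollaries}

\textbf{Corollary~\ref{cor:indep}.}
Let $V=\sum_x\sigma_x^2$, and take orthogonal $v_x$ of length $\sigma_x$. Lemma~\ref{lem:basic}(c) gives $\Gamma^2\le2V$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, use \eqref{eq:hybrid} with blocks indexed by solutions, and let $\xi_x$ be the output itself. The deterministic instances again give $\Omega(\sqrt N)$. Next, choose $j\in\X$ with probability $\sigma_j^2/V$. Let $Y'(x)$ be normal with variance $\sigma_x^2/4$, with mean $0$ in the null instance and mean $3s\epsilon\mathbf 1_{\{x=j\}}$ in instance $(j,s)$. Round it with root-mean-square error at most $\min\{\epsilon/10,\min_x\sigma_x/2\}$. For each block, the average relative entropy is at most $18\epsilon^2/V$. Hence $T=\Omega(\sqrt V/\epsilon)$.\qed

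\medskip\noindent\textbf{Corollary~\ref{cor:grid}.}
Put unit weights on pairs of nearest neighbors, so that $\sum_ew_ed_e^2\le qn^{q-2}$. The largest effective resistance $R$ in a $q$-dimensional box of side $n$ is $O(n)$ for $q=1$, $O(\log n)$ for $q=2$, and $O(1)$ for fixed $q\ge3$ \citep[Chapter~2]{LP16}. Summing $(\osc f_j)^2\le R\,\En_w(f_j)$ over an admissible family gives $\Gamma^2\le Rqn^{q-2}$. This proves the upper bounds.

The lower bound follows from $\Gamma\ge d_{\max}\ge1/2$ for $q=1$, and from Lemma~\ref{lem:basic}(b) with $t=1/n$ for $q\ge3$. For $q=2$, we may assume $n\ge8$. For $j\in\X$, let $f_j(x)=\log\max\{\|x-j\|,1/n\}$. At each point $x$ of the unit square, the squared local Lipschitz constants of the $f_j$ sum to at most
\[
\sum_j\min\{n^2,\|x-j\|^{-2}\}=O(n^2\log n).
\]
Integrating along segments shows that the family becomes admissible after division by a factor $O(n\sqrt{\log n})$. Each of the $n^2$ functions has oscillation at least $\log(n/4)$. Hence $\Gamma^2=\Omega(\log n)$.\qed

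\medskip\noindent\textbf{Corollary~\ref{cor:unknown}.}
Let $P=N^2$ for the paired oracle and $P=N$ for the one-solution oracle. Put
\[
\eta=\min\big\{1,\ N^{-1/4}(P\epsilon\log N)^{1/2}\big\}.
\]
We first find estimates $\hat d_e$ with $|\hat d_e-d^*_e|\le\eta$ for all $e$, with probability at least $1-\delta/2$.

If $\eta=1$, take $\hat d_e=0$. Otherwise, two paired queries give independent differences $Z,Z'\in[-1,1]$. Rotate a qubit so that it equals $1$ with probability $(Z-Z')^2/4$. Its overall probability of being $1$ is $p=(d^*_e)^2/2$. With $O(M)$ calls, amplitude estimation returns $\hat p$ with $|\hat p-p|\le2\pi\sqrt p/M+\pi^2/M^2$, with probability at least $8/\pi^2$ \citep[Theorem~12]{BHMT02}. This implies $|\sqrt{\hat p}-\sqrt p|=O(1/M)$. Taking medians, we obtain all the estimates with $O(P\eta^{-1}\log N)$ queries. For the one-solution oracle, estimate the $N$ individual standard deviations to within $\eta/2$ in the same way, and combine them by independence. In every case, the first stage costs $O(\eta\sqrt N/\epsilon)$.

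The distances $d^*$ are Euclidean, because they are $L^2$ distances between centered outputs. So, if the estimates are accurate, there are Euclidean distances $d'$ with $|d'_e-\hat d_e|\le\eta$ for all $e$. Choose any such $d'$, and stop if none exists. Put $d_e^2=2(d'_e)^2+8\eta^2$. These are distances between distinct Euclidean points, obtained by scaling and appending orthogonal vectors of length $2\eta$. Moreover,
\[
d^*_e\le d_e\le\sqrt2\,(d^*_e+4\eta).
\]
Thus Assumption~\ref{ass} holds, and Lemma~\ref{lem:basic}(d) gives $\Gamma(\X,d)=O(\Gamma^*+\eta\sqrt N)$.

Run SONAS with this $d$ and risk $\delta/2$. Since $\eta=\Omega(\epsilon)$, the total cost is $O((\Gamma^*+\eta\sqrt N)/\epsilon)$. Substituting $\eta$ gives the first bound. The remaining claims follow from $\eta\le1$ and Lemma~\ref{lem:basic}(c), which gives $(\Gamma^*)^2\le2\sum_x\Var Y(x,\xi)\le N/2$.\qed

\begin{thebibliography}{99}\small
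\bibitem[Ambainis(2002)]{Amb02} Ambainis A (2002) Quantum lower bounds by quantum arguments. \emph{J. Comput. System Sci.} 64(4):750--767.
\bibitem[Ambainis(2010)]{Amb10} Ambainis A (2010) Quantum search with variable times. \emph{Theory Comput. Syst.} 47(3):786--807.
\bibitem[Bae(2026)]{Bae26} Bae E (2026) Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606.
\bibitem[Bednorz(2006)]{Bednorz06} Bednorz W (2006) A theorem on majorizing measures. \emph{Ann. Probab.} 34(5):1771--1781.
\bibitem[Belovs(2013)]{Bel13} Belovs A (2013) Quantum walks and electric networks. arXiv:1302.3143.
\bibitem[Belovs(2015)]{Bel15} Belovs A (2015) Variations on quantum adversary. arXiv:1504.06943.
\bibitem[Belovs(2019)]{Bel19} Belovs A (2019) Quantum algorithms for classical probability distributions. \emph{Proc. ESA}.
\bibitem[Bennett et~al.(1997)]{BBBV97} Bennett CH, Bernstein E, Brassard G, Vazirani U (1997) Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5):1510--1523.
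\bibitem[Brassard et~al.(2002)]{BHMT02} Brassard G, H{\o}yer P, Mosca M, Tapp A (2002) Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305:53--74.
\bibitem[Chan(1999)]{Chan99} Chan TM (1999) Geometric applications of a randomized optimization technique. \emph{Discrete Comput. Geom.} 22(4):547--567.
\bibitem[Cornelissen et~al.(2022)]{CHJ22} Cornelissen A, Hamoudi Y, Jerbi S (2022) Near-optimal quantum algorithms for multivariate mean estimation. \emph{Proc. STOC}.
\bibitem[D\"urr and H{\o}yer(1996)]{DH96} D\"urr C, H{\o}yer P (1996) A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
\bibitem[Fu et~al.(2007)]{FHCX07} Fu MC, Hu JQ, Chen CH, Xiong X (2007) Simulation allocation for determining the best design in the presence of correlated sampling. \emph{INFORMS J. Comput.} 19(1):101--111.
\bibitem[H{\o}yer et~al.(2003)]{HMW03} H{\o}yer P, Mosca M, de Wolf R (2003) Quantum search on bounded-error inputs. \emph{Proc. ICALP}.
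\bibitem[Hu and Hu(2026)]{HH26} Hu M, Hu JQ (2026) Rate-optimal quantum discrete simulation optimization. arXiv:2610.03360.
\bibitem[Hu et~al.(2026)]{HHZ26} Hu M, Hu JQ, Zhou E (2026) Quantum Grover adaptive search for discrete simulation optimization. arXiv:2604.26277.
\bibitem[Jeffery(2022)]{Jef22} Jeffery S (2022) Quantum subroutine composition. arXiv:2209.14146.
\bibitem[Jeffery and Witteveen(2026)]{JW26} Jeffery S, Witteveen F (2026) Optimal quantum algorithm for ground-state energy estimation with a guiding state. arXiv:2608.24494.
\bibitem[Kim and Nelson(2001)]{KN01} Kim SH, Nelson BL (2001) A fully sequential procedure for indifference-zone selection in simulation. \emph{ACM Trans. Model. Comput. Simul.} 11(3):251--273.
\bibitem[Kirszbraun(1934)]{Kir34} Kirszbraun MD (1934) \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22:77--108.
\bibitem[Kothari and O'Donnell(2023)]{KO23} Kothari R, O'Donnell R (2023) Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{Proc. SODA}.
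\bibitem[Lee et~al.(2011)]{LMRSS11} Lee T, Mittal R, Reichardt BW, \v{S}palek R, Szegedy M (2011) Quantum query complexity of state conversion. \emph{Proc. FOCS}.
\bibitem[Lyons and Peres(2016)]{LP16} Lyons R, Peres Y (2016) \emph{Probability on Trees and Networks}. Cambridge University Press.
\bibitem[Mermin(1967)]{Mermin67} Mermin ND (1967) Absence of ordering in certain classical systems. \emph{J. Math. Phys.} 8(5):1061--1064.
\bibitem[Nelson and Matejcik(1995)]{NM95} Nelson BL, Matejcik FJ (1995) Using common random numbers for indifference-zone selection and multiple comparisons in simulation. \emph{Management Sci.} 41(12):1935--1945.
\bibitem[Reichardt(2011)]{Rei11} Reichardt BW (2011) Reflections for quantum query algorithms. \emph{Proc. SODA}.
\bibitem[Rinott(1978)]{Rinott78} Rinott Y (1978) On two-stage selection procedures and related probability-inequalities. \emph{Comm. Statist. Theory Methods} 7(8):799--811.
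\bibitem[Saad et~al.(2023)]{SBV23} Saad EM, Blanchard G, Verzelen N (2023) Covariance-adaptive best arm identification. \emph{Proc. NeurIPS}.
\bibitem[Soare et~al.(2014)]{SLM14} Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. \emph{Proc. NIPS}.
\bibitem[Talagrand(1990)]{Talagrand90} Talagrand M (1990) Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.} 18(1):1--49.
\bibitem[Wang et~al.(2021)]{WYLC21} Wang D, You X, Li T, Childs AM (2021) Quantum exploration algorithms for multi-armed bandits. \emph{Proc. AAAI}.
\end{thebibliography}

\end{document}
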